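\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Games with impulse constraints and value theorem]
{Differential games with impulse constraints and value theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the problem of avoidance of encounters (the maximal viability time problem) as a game of two players who have finite fuel and unlimited thrust. The system is affine in the controls. Its controlled fields are $C^1$, are bounded together with their derivatives, and need not commute. The constraint sets $M_r$ are bounded and are given by inequalities $\eta_k\le r$, where the $\eta_k$ are $C^1$ with bounded gradients and the active gradients are linearly independent. We prove that the game has a value in nonanticipating strategies, for every bounded Lipschitz drift, every initial position and all but countably many levels $r$ in a given interval, if and only if two conditions hold. The Poisson brackets of the evader's Hamiltonians with the pursuer's are non-negative almost everywhere over the constraint sets, and at no boundary point can both players move an active constraint in their own favour. For games with bounded Lipschitz running payoffs, the bracket inequality alone characterizes the existence of the value for all payoffs. We also show that, without either condition, the games with bounded thrusts have a limit determined by the limiting ratio of the bounds (for the viability time, again outside countably many levels).
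\end{abstract}

\maketitle

\section{Introduction}

In the nineteen-fifties R.~Isaacs observed that a differential game should have a value as soon as the two optimizations in its Hamiltonian can be interchanged \cite{Is}. For bounded controls this became a theorem \cite{EK,ES,KS}. Games in which the players are limited by their fuel rather than by their thrust, that is, games with \textit{impulse constraints}, were posed in the following decade \cite{KT}. In such games good controls concentrate into delta-functions, both players may fire at the same instant, and the condition of Isaacs is no longer enough.

\begin{example}
\label{ex1}
Consider the system
\begin{equation*}
\dot x_1=-x_2v_2,\quad \dot x_2=-x_1v_1,\quad \dot x_3=x_2,\quad x(0)=(1,1,0),\quad v_i\ge0,\quad \int_0^\infty v_i\,dt\le1 .
\end{equation*}
The evader chooses $v_1$ and wants to keep $x_3\le r$, where $r>0$, as long as possible. The pursuer chooses $v_2$ and wants the opposite. The controls are separated, so the condition of Isaacs holds. If the evader's impulse comes first, then $(x_1,x_2)$ jumps to $(1,0)$ and the constraint is never violated. If the pursuer's impulse comes first, then $(x_1,x_2)$ jumps to $(0,1)$ and the constraint is violated after time $r$. Two impulses of the same shape lead to $(e^{-1},e^{-1})$. As we verify in Example \ref{ex3}, this game has no value.
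\end{example}

Let us consider the general system
\begin{equation}
\label{sys}
\dot x=f(x)+\sum_{i\in I}g_i(x)v_i,\quad v_i=\lambda_iu_i,\quad u_i(t)\in U_i,\quad \lambda_i\ge0,\quad \int_0^\infty\lambda_i\,dt\le a_i .
\end{equation}
The indices $i\in I=I_1\cup I_2$ number the \textit{engines}; those in $I_1$ belong to the evader and those in $I_2$ to the pursuer. The number $a_i$ is the fuel of the engine, and $\lambda_i$ is its thrust. The drift $f$ is bounded and Lipschitz, the $g_i$ are $C^1$ and bounded together with their derivatives, and the $U_i$ are compact convex sets containing $0$.

For a single controller the passage to impulses is well understood. The jump caused by a delta-function is independent of its approximation precisely under the Frobenius condition. Otherwise the approximation has to be made a part of the control, in the form of a graph completion \cite{BR,MR} or of the \textit{shape} of the delta-function \cite{Kin}. D.~Kinzebulatov \cite{Kin} used shapes to extend the Nagumo Theorem to systems with distributions, and stated the \textit{impulse problem of avoidance of encounters}: with a finite supply of fuel, keep the state as long as possible in a set
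\begin{equation}
\label{Mr}
M_r=\{x\in\mathbb R^n:\eta_k(x)\le r,\ 1\le k\le m\}.
\end{equation}
When there is an opponent who seeks the encounter, the shape of a joint impulse is not chosen by either side, and each player may try to be quicker than the other. So we have to ask for which systems the problem still has a definite answer.

In the present paper we settle this question. Let
\begin{equation}
\label{ham}
H_i(x,p)=\max_{u\in U_i}p\cdot g_i(x)u\quad(i\in I_1),\qquad H_j(x,p)=\min_{u\in U_j}p\cdot g_j(x)u\quad(j\in I_2),
\end{equation}
and let $\{H,H'\}=D_xH\cdot D_pH'-D_pH\cdot D_xH'$ be the Poisson bracket. The functions (\ref{ham}) are locally Lipschitz, so their brackets are defined almost everywhere.

\begin{definition}
The bracket condition holds on an open set $\Omega\subset\mathbb R^n$ if
\begin{equation}
\label{B}
\{H_i,H_j\}\ge0\quad\text{a.e. in }\Omega\times\mathbb R^n\qquad(i\in I_1,\ j\in I_2).
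\end{equation}
\end{definition}

Informally, (\ref{B}) says that nothing is gained by striking first. It does not restrict the fields of one player among themselves. It is a condition of inequality type, and it can hold for non-commuting fields of the two players (Example \ref{ex2}). For scalar controls of either sign it reduces to the Frobenius condition between the opposing fields (Corollary \ref{cor}).

Our main result is Theorem \ref{main}. Let $r$ range over an open interval. Suppose that the $\eta_k$ are $C^1$ with bounded gradients, the sets $M_r$ are bounded, and the gradients of the active constraints are linearly independent. Then the game of avoidance of encounters has a value for every drift, every initial position and all but countably many $r$ \textit{if and only if} (\ref{B}) holds on $\bigcup_rM_r$ and
\begin{equation}
\label{N}
H_i\bigl(x,-D\eta_k(x)\bigr)\,H_j\bigl(x,-D\eta_k(x)\bigr)=0\qquad(i\in I_1,\ j\in I_2)
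\end{equation}
for every active constraint. Condition (\ref{N}) is a two-player form of the tangency condition of \cite{Kin}: either no impulse of the pursuer points outwards, or no impulse of the evader points inwards. The exceptional levels may depend on the drift and on the position.

For an integral payoff there is no boundary. In that case (\ref{B}) on $\mathbb R^n$ is equivalent to the existence of the value for all bounded Lipschitz integrands, and also to a geometric property of the attainable sets (Theorem \ref{integral}). The proofs rest on an Isaacs equation which is valid without (\ref{B}) and (\ref{N}). It shows that, as the bounds on the two thrusts tend to infinity, the values have a limit which depends only on the limiting ratio of the bounds (Theorem \ref{limit}; for the viability time, outside countably many levels, Theorem \ref{limitT}). This ratio is what remains of the shape in a game.

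An alternative theorem for a class of games with impulse constraints on both players was proved in \cite{SS}. Games in which only one player has impulses are treated, for example, in \cite{Ram,UI}. The advantage of the first move in a game between a singular controller and a stopper is studied in \cite{HSZ}. In discrete time, \cite{LR} proves the convergence of the values of acyclic games in which each player moves his own state variable; the limit is monotone along the moves of each player, a property which is also central below. We know of no earlier necessary and sufficient condition for the existence of the value when both players have impulses acting through state-dependent fields.

Several of our tools are borrowed. Measuring the course of the game by time plus fuel is the space-time reparametrization of \cite{BR,MR,Ram}. The passage from dynamic programming to viscosity solutions follows \cite{ES}, and \cite{Bar} for payoffs of minimum type. The idea that a Poisson bracket carries one Hamilton--Jacobi relation along the flow of another comes from the theory of multi-time equations \cite{BT,DZ,MoR}, where the bracket is required to vanish.

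\subsection{Notations}
We write $p\cdot y$ for the inner product, $s^+=\max\{s,0\}$, and $e_i$ for the coordinate vectors of $\mathbb R^I$. The letter $C$ denotes constants which may change from line to line. For a locally Lipschitz function $W$, the Clarke gradient $\partial W(z)$ is the convex hull of the limits of $DW(z')$ as points of differentiability $z'$ tend to $z$. If $z(\cdot)$ is a Lipschitz curve, then $\frac{d}{ds}W(z(s))\in\partial W(z(s))\cdot\dot z(s)$ for almost all $s$ \cite{Cl}.

\section{Games with impulse constraints}

\subsection{Strategies and values}
Let $I_1$, $I_2$ be disjoint, finite and non-empty. Throughout the paper we assume the following.

1) The function $f:\mathbb R^n\to\mathbb R^n$ is bounded and Lipschitz.

2) Each $g_i:\mathbb R^n\to\mathbb R^{n\times m_i}$ is continuously differentiable and is bounded together with its derivative. Each $U_i\subset\mathbb R^{m_i}$ is compact and convex, and contains $0$.

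A \textit{position} is a point
\begin{equation*}
z=(c,x,a)\in Q:=[0,\infty)\times\mathbb R^n\times[0,\infty)^I,
\end{equation*}
where $c$ is the remaining time. Let $K=(K_1,K_2)\in(0,\infty]^2$. A \textit{control} of the evader at $z$ is a family $(\lambda_i,u_i)_{i\in I_1}$ of measurable functions on $[0,\infty)$ which satisfies the constraints in (\ref{sys}) and the bound $\sum_{i\in I_1}\lambda_i\le K_1$. The controls of the pursuer are defined in the same way, with $I_2$ and $K_2$. A pair of controls determines the solution of (\ref{sys}) with $x(0)=x$, and the current position $z(t)=\bigl(c-t,\,x(t),\,a-\int_0^t\lambda\bigr)$, $0\le t\le c$.

\begin{definition}[\cite{EK}]
A strategy of a player is a map from the controls of the opponent to his own controls such that, for every $t$, controls which agree a.e. on $[0,t]$ have images which agree a.e. on $[0,t]$. The upper and the lower value of a payoff $J$, which the evader maximizes, are
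\begin{equation*}
\ov V_K(z)=\sup_\alpha\inf_wJ(z;\alpha[w],w),\qquad \un V_K(z)=\inf_\beta\sup_vJ(z;v,\beta[v]).
\end{equation*}
Here $\alpha$, $v$ are the strategies and controls of the evader, and $\beta$, $w$ are those of the pursuer. If the two numbers coincide, the game has a value at $z$.
\end{definition}

The game with impulse constraints corresponds to $K=(\infty,\infty)$. In this case we omit the index $K$. Its controls are ordinary summable functions, so (\ref{sys}) is always understood in the sense of Carath\'eodory.

\subsection{Impulses}
An \textit{impulse} of the engine $i$ from $z=(c,x,a)$ is a curve
\begin{equation}
\label{imp}
z(s)=(c,y(s),a-se_i),\qquad \dot y=g_i(y)u(s),\quad u(s)\in U_i,\quad y(0)=x,
\end{equation}
defined on an interval $[0,s_*]$ with $0\le s_*\le a_i$. In the language of \cite{Kin}, and up to scaling, $u$ is the shape and $y$ is the dynamic value of the solution. We denote by $A_i(x,s)$ the set of all points $y(s)$ attainable by the equation in (\ref{imp}). By 2), this set is compact and increases with $s$. A change of the independent variable shows that every solution of $\dot y=\lambda_ig_i(y)u_i$, $y(0)=x$, with $\int\lambda_i\le s$ stays in $A_i(x,s)$.

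Put $h_i^u(x,p)=p\cdot g_i(x)u$ for $u\in U_i$. We call $u$ \textit{optimal} at $\zeta=(x,p)$ if $h_i^u(\zeta)=H_i(\zeta)$. The difference $H_i-h_i^u$ has a constant sign. Hence
\begin{equation}
\label{env}
DH_i(\zeta)=Dh_i^u(\zeta)\quad\text{if $H_i$ is differentiable at $\zeta$ and $u$ is optimal at $\zeta$.}
\end{equation}
An \textit{extremal} of an engine $j\in I_2$ is a curve $\zeta(s)=(y(s),p(s))$ such that
\begin{equation*}
\dot y=D_ph_j^{u(s)}(\zeta),\qquad \dot p=-D_xh_j^{u(s)}(\zeta),
\end{equation*}
where $u(\cdot)$ is measurable and $u(s)$ is optimal at $\zeta(s)$ for almost all $s$. An extremal may lie entirely in the null set where the bracket is undefined. Nevertheless, (\ref{B}) controls every extremal.

\begin{lemma}
\label{mono}
Let the bracket condition hold on $\Omega$, and let $i\in I_1$, $j\in I_2$. Then $H_i$ is non-decreasing along every extremal of the engine $j$ which lies in $\Omega\times\mathbb R^n$.
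\end{lemma}

\begin{proof}
1) Let $u\in U_j$ be optimal at $\zeta_0\in\Omega\times\mathbb R^n$. We claim that some $u'\in U_i$ is optimal at $\zeta_0$ and satisfies
\begin{equation}
\label{claim}
\{h_i^{u'},h_j^u\}(\zeta_0)\ge0 .
\end{equation}
Put $\phi=h_j^u+|\zeta-\zeta_0|^2$ and $\psi=(\eps-\phi+H_j)^+$. The function $\phi-H_j$ vanishes at $\zeta_0$ and is at least $|\zeta-\zeta_0|^2$. So $E=\{\psi>0\}$ is an open neighbourhood of $\zeta_0$ contained in the ball of radius $\sqrt\eps$ about $\zeta_0$.

Since $\psi$ is Lipschitz and has compact support, $\int\{H,\psi\}\,d\zeta=0$ for every locally Lipschitz $H$. For smooth $H$ this follows by integration by parts, and in general by mollification. Almost everywhere, $D\psi$ equals $DH_j-D\phi$ on $E$ and $0$ outside $E$. Therefore, for small $\eps$,
\begin{equation*}
\int_E\{H_i,\phi\}\,d\zeta=\int_E\{H_i,H_j\}\,d\zeta\ge0 .
\end{equation*}
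So there is a point $\zeta_\eps\in E$ at which $H_i$ is differentiable and $\{H_i,\phi\}\ge0$. Let $u_\eps\in U_i$ be optimal at $\zeta_\eps$. By (\ref{env}), $\{h_i^{u_\eps},\phi\}(\zeta_\eps)\ge0$. Any limit point $u'$ of $u_\eps$ as $\eps\to0$ has the required properties.

2) Let $\zeta(\cdot)$ be an extremal. The function $H_i(\zeta(\cdot))$ is Lipschitz. Take $s$ at which it is differentiable, the equations of the extremal hold, and $u(s)$ is optimal. Choose $u'$ as in 1), for $\zeta_0=\zeta(s)$ and $u=u(s)$. The non-negative function $(H_i-h_i^{u'})(\zeta(\cdot))$ vanishes at $s$, so
\begin{equation*}
\frac{d}{ds}H_i(\zeta(s))=\frac{d}{ds}h_i^{u'}(\zeta(s))=\{h_i^{u'},h_j^{u(s)}\}(\zeta(s))\ge0 .\qedhere
\end{equation*}
\end{proof}

Where the bracket is negative, it pays to strike first.

\begin{lemma}
\label{sep}
Let $i\in I_1$, $j\in I_2$. Suppose that $H_i$, $H_j$ are differentiable at $(x_0,p_0)$ and $\{H_i,H_j\}(x_0,p_0)<0$. Then for all small $\eps>0$ there are $y_1\in A_i(x_0,\eps)$ and $y_2\in A_j(x_0,\eps)$ such that
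\begin{equation}
\label{sepineq}
\max_{y\in A_i(y_2,\eps)}p_0\cdot y<\min_{y\in A_j(y_1,\eps)}p_0\cdot y .
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $x_0=0$. For $l=i,j$ let $H_l^0$, $b_l$, $d_l$ be the values of $H_l$, $D_pH_l$, $D_xH_l$ at $(0,p_0)$. Let $y_1$, $y_2$ be the points reached from $0$ at $s=\eps$ by the engines $i$, $j$, with constant controls which are optimal at $(0,p_0)$. By (\ref{env}),
\begin{equation*}
y_2=\eps b_j+O(\eps^2),\qquad p_0\cdot y_2=\eps H_j^0+\tfrac12\eps^2d_j\cdot b_j+o(\eps^2),
\end{equation*}
and the same holds for $y_1$ with $i$ in place of $j$.

Every trajectory of the engine $i$ from $y_2$ satisfies
\begin{equation*}
y(s)=y_2+\int_0^sg_i(0)u(s')\,ds'+O(\eps^2),\qquad 0\le s\le\eps .
\end{equation*}
Take one which maximizes $p_0\cdot y(\eps)$. Comparison with a constant optimal control gives
\begin{equation*}
\int_0^\eps\bigl(H_i^0-p_0\cdot g_i(0)u(s)\bigr)ds=O(\eps^2).
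\end{equation*}
The integrand is non-negative, and by (\ref{env}) it vanishes only if $g_i(0)u=b_i$. By compactness, for each $\kappa>0$ there is $C_\kappa$ such that
\begin{equation*}
|g_i(0)u-b_i|\le\kappa+C_\kappa\bigl(H_i^0-p_0\cdot g_i(0)u\bigr)\qquad(u\in U_i).
\end{equation*}
Hence $y(s)=\eps b_j+sb_i+o(\eps)$ uniformly in $s$. The left-hand side of (\ref{sepineq}) is therefore at most
\begin{equation*}
p_0\cdot y_2+\int_0^\eps H_i(y(s),p_0)\,ds=\Gamma+\eps^2d_i\cdot b_j+o(\eps^2),
\end{equation*}
where $\Gamma=\eps(H_i^0+H_j^0)+\frac12\eps^2(d_i\cdot b_i+d_j\cdot b_j)$. In the same way, the right-hand side is at least $\Gamma+\eps^2d_j\cdot b_i+o(\eps^2)$. It remains to note that $d_i\cdot b_j-d_j\cdot b_i=\{H_i,H_j\}(0,p_0)<0$.
\end{proof}

\section{The Isaacs equation}

Put $\sigma(z)=c+\sum_ia_i$ and $Q_N=\{z\in Q:\sigma(z)\le N\}$. Let $\mathcal L$ be the class of functions on $Q$ which vanish for $c=0$ and are Lipschitz, hence bounded, on each $Q_N$. In this section and the next, the payoff is
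\begin{equation}
\label{J}
J=\min_{0\le t\le c}\Bigl\{\int_0^tL(x(t'))\,dt'+\rho(c-t,x(t))\Bigr\}.
\end{equation}
Here $L$ is bounded and Lipschitz, and $\rho\in\mathcal L$ does not depend on $a$. For $\rho=c\sup|L|$ we obtain the integral payoff $\int_0^cL\,dt$. The viability time will be approximated by payoffs (\ref{J}) in Section 5.

For $S\subset I$ we call the set $\{z\in Q: c>0,\ a_i>0\Leftrightarrow i\in S\}$ a \textit{face}. It is an open subset of a linear space. \textit{Derivatives, Clarke gradients and local extrema at a position with $c>0$ are always taken within its face.} For $z$ in this face, and a covector $q=(q_c,p,(q_i)_{i\in S})$, we define $P(z,q)=(P_0,P_1,P_2)$ by
\begin{equation*}
P_0=p\cdot f(x)+L(x)-q_c,\quad P_1=\max_{i\in S\cap I_1}\bigl(H_i(x,p)-q_i\bigr),\quad P_2=\min_{j\in S\cap I_2}\bigl(H_j(x,p)-q_j\bigr).
\end{equation*}
If only the pursuer has fuel, we put $P_1=\min\{P_0,P_2\}$. If only the evader has fuel, we put $P_2=\max\{P_0,P_1\}$. If $S=\varnothing$, we put $P_1=P_2=P_0$. On each face $P$ is continuous, is Lipschitz in $q$ uniformly in $z$, and satisfies
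\begin{equation}
\label{shift}
P(z,q+sD\sigma)=P(z,q)-(s,s,s).
\end{equation}

We call $G:\mathbb R^3\to\mathbb R$ a \textit{mean} if it is non-decreasing in each variable and $G(P+(s,s,s))=G(P)+s$. A mean is $1$-Lipschitz for the norm $|P|=\max_l|P_l|$. With each mean we associate the equation
\begin{equation}
\label{eq}
\min\bigl\{\rho-W,\ G\bigl(P(z,DW)\bigr)\bigr\}=0 .
\end{equation}

\begin{definition}
A function $W\in\mathcal L$ is a subsolution for $G$ if $W\le\rho$, and $G(P(z,D\varphi(z)))\ge0$ whenever $\varphi$ is $C^1$ and $W-\varphi$ has a local maximum at $z$. It is a supersolution for $G$ if $G(P(z,D\varphi(z)))\le0$ whenever $W(z)<\rho(z)$ and $W-\varphi$ has a local minimum at $z$. Here $z$ ranges over the positions with $c>0$. A solution of {\rm(\ref{eq})} is a function with both properties.
\end{definition}

As usual for viscosity solutions, these inequalities hold with $DW(z)$ in place of $D\varphi(z)$ at the points of differentiability, and they are preserved under locally uniform convergence of $W$ and $G$ \cite[Chapter II]{BCD}.

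\begin{lemma}
\label{comp}
Let $W$ be a subsolution for a mean $G$, and let $W'$ be a supersolution for a mean $G'$, both with Lipschitz constant $\ell$ on $Q_N$. Let $\eps\ge0$, and suppose that $G-G'\le\eps$ at all points $P(z,q)$ with $|q|\le\ell$. Then $W-W'\le\eps\sigma$ on $Q_N$.
\end{lemma}

\begin{proof}
For $\kappa,\gamma>0$ put $\omega(s)=(\eps+\kappa)s+\kappa/(N-s)$ and $\Psi(z)=\omega(\sigma(z))+\gamma\sqrt{1+|x|^2}$. The function $W-W'-\Psi$ attains its maximum over $\{\sigma<N\}$ at some point $\bar z$. Suppose that this maximum is positive. Then $\bar z$ lies in a face, and $W'(\bar z)<W(\bar z)\le\rho(\bar z)$.

Let $(z,z')$ maximize
\begin{equation*}
W(z)-W'(z')-\Psi(z)-|z-\bar z|^2-\frac{|z-z'|^2}{2\delta}
\end{equation*}
over the pairs of points of a small closed ball about $\bar z$ in this face. Both points tend to $\bar z$ as $\delta\to0$. So for small $\delta$ they are interior, $W'(z')<\rho(z')$, and $q=(z-z')/\delta$ satisfies $|q|\le\ell$. The supersolution property gives $G'(P(z',q))\le0$, whence $G(P(z,q))\le\eps+o(1)$. The subsolution property and (\ref{shift}) now give
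\begin{equation*}
0\le G\bigl(P(z,q+D\Psi(z)+2(z-\bar z))\bigr)\le\eps-\omega'(\sigma(z))+C\gamma+o(1)\le-\kappa+C\gamma+o(1),
\end{equation*}
where $C$ depends only on the system. This is impossible if $C\gamma<\kappa$. For such $\gamma$ we thus have $W-W'\le\Psi$. Let $\gamma\to0$ and then $\kappa\to0$.
\end{proof}

Let us describe the means which occur in the game. For finite $\lambda\in[0,K_1]$ and $\mu\in[0,K_2]$ put
\begin{equation*}
R(\lambda,\mu)=\frac{P_0+\lambda P_1+\mu P_2}{1+\lambda+\mu},\qquad \ov G_K=\inf_\mu\sup_\lambda R,\qquad \un G_K=\sup_\lambda\inf_\mu R .
\end{equation*}
Further, for $0\le\theta\le1$ put
\begin{gather*}
G_1=\max\{P_1,\min\{P_0,P_2\}\},\qquad G_0=\min\{P_2,\max\{P_0,P_1\}\},\\
G_\theta=\theta G_1+(1-\theta)G_0 .
\end{gather*}
All these functions are means. If $P_1\le P_2$, then $G_\theta$ is the point of $[P_1,P_2]$ nearest to $P_0$, whatever $\theta$ is. If $P_1>P_2$, then $G_\theta=\theta P_1+(1-\theta)P_2$; this is the case in which both players fire at once. In particular, $G_0\le G_1$.

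For $K\ne(\infty,\infty)$ let $\theta(K)=K_1/(K_1+K_2)$, with $\theta(K)=1$ if $K_1=\infty$ and $\theta(K)=0$ if $K_2=\infty$. Let $K_*=\min\{K_1,K_2\}$.

\begin{lemma}
\label{ratio}
If $K=(\infty,\infty)$, then $\ov G_K=G_1$ and $\un G_K=G_0$. Otherwise $\ov G_K=\un G_K$, and this function differs from $G_{\theta(K)}$ by at most $2|P|/K_*$.
\end{lemma}

\begin{proof}
Let $K_1=\infty$. Then $\sup_\lambda R=\max\{P_1,R(0,\mu)\}$, so
\begin{equation}
\label{Kinf}
\ov G_K=\max\{P_1,\inf_\mu R(0,\mu)\}.
\end{equation}
The infimum differs from $\min\{P_0,P_2\}$ by at most $2|P|/(1+K_2)$, and equals it for $K_2=\infty$. If $K_2<\infty$, the choices $\lambda=0$ and $\lambda\to\infty$ show that $\un G_K\ge\ov G_K$; the reverse inequality always holds. The case $K_2=\infty$ is symmetric.

Let $K_1$, $K_2$ be finite. Put $\psi(s)=K_1(P_1-s)^+-K_2(s-P_2)^+$, and let $s_0$ be the unique root of $P_0-s+\psi(s)=0$. The identity
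\begin{equation*}
(1+\lambda+\mu)(R-s_0)=P_0-s_0+\lambda(P_1-s_0)+\mu(P_2-s_0)
\end{equation*}
shows that $R$ has a saddle point with the value $s_0$. In particular, $|s_0|\le|P|$ and $|\psi(s_0)|\le2|P|$. If $P_1>P_2$, then $\psi$ has slope at most $-K_*$ everywhere and vanishes at $G_{\theta(K)}$, which gives the estimate. If $P_1\le P_2$, then $s_0$ equals $P_0$, $(P_0+K_1P_1)/(1+K_1)$ or $(P_0+K_2P_2)/(1+K_2)$, according as $P_0$ lies in, below or above $[P_1,P_2]$. The estimate follows again.
\end{proof}

\begin{lemma}
\label{visc}
The functions $\ov V_K$ and $\un V_K$ belong to $\mathcal L$, with Lipschitz constants independent of $K$. They are solutions of {\rm(\ref{eq})} for $\ov G_K$ and $\un G_K$, respectively.
\end{lemma}

\begin{proof}
1) Let us allow all locally summable thrusts within the bounds $K$, and switch the engine $i$ off when it has used the amount $a_i$. Switching off is a nonanticipating operation which leaves admissible controls unchanged. So the values remain the same, while the sets of controls and strategies no longer depend on $z$.

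Fix a pair of controls. A change from $a_i$ to $a_i'$ changes the effective thrust by at most $|a_i-a_i'|$ in the $L^1$ norm. For $z\in Q_N$ the integral of $1+\sum\lambda_i$ over $[0,c]$ is at most $N$. By the Gronwall inequality, $J$ is Lipschitz in $(x,a)$ on $Q_N$, uniformly in the controls. Now replace $c$ by $c'<c$. The terms of (\ref{J}) with $t\le c'$ change by $O(c-c')$. Since $\rho(0,\cdot)=0$, the terms with $t\in[c',c]$ differ by $O(c-c')$ from $\int_0^{c'}L\,dt$, which is the last term for $c'$. Thus $J$ is uniformly Lipschitz in $z$, and so are the values. They vanish for $c=0$, and the choice $t=0$ in (\ref{J}) shows that they do not exceed $\rho$.

2) Let $z$ lie in a face, and let $\delta>0$ be smaller than $c$ and than all the positive $a_i$. For a pair of controls define $t_\delta$ by $\int_0^{t_\delta}(1+\sum\lambda_i)\,dt=\delta$. Up to this time $z(t)$ stays in the face, and $|z(t)-z|\le C\delta$. We have the dynamic programming principle
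\begin{equation}
\label{dpp}
\ov V_K(z)=\sup_\alpha\inf_w\min\Bigl\{\min_{t\le t_\delta}\Bigl(\int_0^tL+\rho(z(t))\Bigr),\ \int_0^{t_\delta}L+\ov V_K(z(t_\delta))\Bigr\}.
\end{equation}
Indeed, $J$ equals the outer minimum with $\ov V_K(z(t_\delta))$ replaced by the payoff of the remaining play. If $w$ is frozen on $[0,t_\delta]$, then $\alpha$ induces a strategy at $z(t_\delta)$, and the pursuer can continue with an almost best reply to it. This gives the inequality $\le$. Conversely, the evader can follow $\alpha$ up to $t_\delta$ and then use an almost optimal strategy for $z(t_\delta)$. This rule is nonanticipating, because $t_\delta$ and $z(t_\delta)$ are determined by $w$ on $[0,t_\delta]$. It gives the inequality $\ge$. The same proof gives (\ref{dpp}) for $\un V_K$, with $\inf_\beta\sup_v$.

3) Let $\varphi$ be $C^1$, and put $q=D\varphi(z)$, $P=P(z,q)$. Uniformly in the controls,
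\begin{equation}
\label{incr}
\int_0^{t_\delta}L+\varphi(z(t_\delta))-\varphi(z)=\int_0^{t_\delta}\Bigl(P_0+\sum_{i\in S}\lambda_i\bigl(h_i^{u_i}(x,p)-q_i\bigr)\Bigr)dt+o(\delta).
\end{equation}
Let $\lambda(t)$, $\mu(t)$ be the total thrusts of the evader and the pursuer. If the evader uses only an engine and a vector $u_i$ which realize $P_1$, the integrand is at least $(1+\lambda+\mu)R(\lambda,\mu)$. If the pursuer uses only an engine and a vector which realize $P_2$, it is at most this quantity. In what follows, a player whose thrust we prescribe acts in this way. If he has no fuel, we replace his thrust by $0$; by our conventions on $P_1$, $P_2$, this can only change $R$ in his favour.

Suppose that $\ov V_K-\varphi$ has a local minimum at $z$, that $\ov V_K(z)<\rho(z)$, and that $\ov G_K(P)>\eps>0$. There is a Borel function $\lambda(\mu)\le C(1+\mu)$, with values in $[0,K_1]$, such that $R(\lambda(\mu),\mu)\ge\eps$. For $K_1<\infty$ take the better of $0$ and $K_1$, since $R$ is monotone in $\lambda$. For $K_1=\infty$, by (\ref{Kinf}), take either $0$ or $C(1+\mu)$ with a large $C$. The response $\lambda(\mu(t))$ is a strategy, and it makes (\ref{incr}) at least $\eps\delta+o(\delta)$. The first entry in (\ref{dpp}) is at least $\rho(z)-C\delta$. For small $\delta$ the right-hand side of (\ref{dpp}) thus exceeds $\ov V_K(z)$, a contradiction.

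Suppose that $\ov V_K-\varphi$ has a local maximum at $z$, and that $\ov G_K(P)<-\eps<0$. Then some constant $\mu$ gives $R(\lambda,\mu)\le-\eps$ for all $\lambda$. With this thrust of the pursuer, (\ref{incr}) is at most $-\eps\delta+o(\delta)$ against every strategy. This again contradicts (\ref{dpp}).

For $\un V_K$ the argument is the same. Now the evader uses a constant thrust at a minimum, and the pursuer uses a response $\mu(\lambda)$ at a maximum.
\end{proof}

\begin{theorem}
\label{limit}
For every $\theta\in[0,1]$ the equation {\rm(\ref{eq})} with $G=G_\theta$ has a unique solution $W_\theta$. This solution is non-decreasing in $\theta$, and
\begin{equation*}
\un V=W_0,\qquad \ov V=W_1 .
\end{equation*}
For $K\ne(\infty,\infty)$ the game with the payoff {\rm(\ref{J})} has a value $V_K$ at every position. For every $N$ there is $C$ such that, on $Q_N$,
\begin{equation}
\label{rate}
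|V_K-W_{\theta(K)}|\le\frac{C}{\min\{K_1,K_2\}},\qquad |W_\theta-W_{\theta'}|\le C|\theta-\theta'| .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{comp}, each mean has at most one solution. Lemmas \ref{ratio} and \ref{visc} then show that $\un V$ and $\ov V$ are the solutions for $G_0$ and $G_1$, and that $\ov V_K=\un V_K$ for $K\ne(\infty,\infty)$.

Note that $P(z,q)$ is bounded for $|q|\le\ell$. Let $0<\theta<1$ and $K=(\nu\theta,\nu(1-\theta))$, $\nu\to\infty$. By Lemmas \ref{comp} and \ref{ratio}, the functions $V_K$ form a Cauchy family in the uniform norm on each $Q_N$. Their limit has the same Lipschitz constants, and is a solution for $G_\theta$. The monotonicity in $\theta$ and the estimates (\ref{rate}) follow from the same two lemmas, since $0\le G_1-G_0\le2|P|$.
\end{proof}

In particular, every number between $\un V(z)$ and $\ov V(z)$ is a limit of values of games with bounded thrusts. The game with the payoff (\ref{J}) has a value at $z$ precisely when the limit does not depend on the way in which the bounds are removed.

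\section{Value theorem and the bracket condition}

We shall use the following case of the nonsmooth maximum principle \cite[Theorem 6.2.1]{Vin}. It is obtained by treating parameters as constant state variables and reversing the sign of the adjoint variable.

\begin{lemma}[\cite{Cl,Vin}]
\label{mp}
Let $j\in I_2$, let $\Phi(y,b)$ be locally Lipschitz, and let $\varphi(y,b)$ be $C^1$, where $b$ is a finite-dimensional parameter. Consider the solutions of $\dot y=g_j(y)u$, $u(s)\in U_j$, on a fixed interval $[0,s_*]$. Suppose that $(y(\cdot),b)$ minimizes $\Phi(y(s_*),b)-\varphi(y(0),b)$ among all solutions and parameters with nearby $(y(0),b)$. Then there is an extremal $(y(\cdot),p(\cdot))$ such that
\begin{equation*}
p(0)=D_y\varphi(y(0),b),\qquad \bigl(p(s_*),D_b\varphi(y(0),b)\bigr)\in\partial\Phi(y(s_*),b).
\end{equation*}
\end{lemma}

We also need to know that the player who uses a strategy can, in effect, complete an impulse before his opponent acts.

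\begin{lemma}
\label{first}
If $c>0$, $\ov V(z)<\rho(z)$ and $q\in\partial\ov V(z)$, then
\begin{equation}
\label{exc}
H_i(x,p)\le q_i\qquad(i\in I_1,\ a_i>0).
\end{equation}
Every impulse of an engine of the evader satisfies
\begin{equation*}
\ov V(z(0))\ge\min\Bigl\{\ov V(z(s_*)),\ \min_s\rho(z(s))\Bigr\}.
\end{equation*}
Every impulse of an engine of the pursuer satisfies $\un V(z(0))\le\un V(z(s_*))$.
\end{lemma}

\begin{proof}
At the points of differentiability of $\ov V=W_1$ in the open set $\{\ov V<\rho\}$ we have $P_1\le G_1\le0$. Since $H_i$ is continuous, and convex in $p$, this gives (\ref{exc}).

For $c=0$ the other statements are trivial. For $c>0$ an impulse stays in one face while $s<s_*$. By (\ref{exc}) and the chain rule, $\frac{d}{ds}\ov V(z(s))\le0$ for almost all $s$ with $\ov V(z(s))<\rho(z(s))$. Hence $\min\{\ov V(z(\cdot)),\min_s\rho(z(s))\}$ is non-increasing, which proves the second statement. Similarly, $P_2\ge G_0\ge0$ at all points of differentiability of $\un V=W_0$, and $H_j$ is concave in $p$. So $H_j(x,p)\ge q_j$ on $\partial\un V$, and the third statement follows.
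\end{proof}

\begin{theorem}
\label{value}
Suppose that the following conditions hold.

{\rm(i)} The bracket condition holds on $\Omega$. Either $\Omega=\mathbb R^n$, or $L\ge0$, $\rho\ge0$ and $\rho(c,x)=0$ for $x\notin\Omega$.

{\rm(ii)} We have $\rho=\min_{1\le k\le m}\rho_k$, where $\rho_k(c,\cdot)$ is $C^1$ for each $c$. Wherever $\rho_k=\rho$,
\begin{equation*}
H_i(x,D_x\rho_k)\,H_j(x,D_x\rho_k)=0\qquad(i\in I_1,\ j\in I_2).
\end{equation*}

Then the game with impulse constraints and the payoff {\rm(\ref{J})} has a value $V$ at every position. Moreover, $|V_K-V|\le C/\min\{K_1,K_2\}$ on each $Q_N$.
\end{theorem}

\begin{proof}
Let $W=W_1$. We shall show that the pursuer gains nothing if he is granted a first impulse. Fix $j\in I_2$, and let $\widehat W(z)$ be the minimum of $W(z(s_*))$ over all impulses of the engine $j$ from $z$. The minimum is attained, by 2). If we write $s_*=ta_j$ with $t\in[0,1]$, then $\widehat W$ is an infimum of functions which are uniformly Lipschitz on each $Q_N$. Thus $\widehat W\in\mathcal L$ and $\widehat W\le W$.

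We claim that $\widehat W$ is a supersolution for $G_1$. Let $\widehat W-\varphi$ have a local minimum, equal to $0$, at a position $z$ with $\widehat W(z)<\rho(z)$. Put $q=(q_c,p,(q_i))=D\varphi(z)$ and $P=P(z,q)$. If $\widehat W(z)=W(z)$, then $W-\varphi$ also has a local minimum at $z$, and $G_1(P)\le0$. So let $\widehat W(z)<W(z)$. Take a minimizing impulse, and stop it at the first point $z_*=z(s_*)$ where the minimum is attained. Then $s_*>0$ and
\begin{equation}
\label{strict}
W(z(s))>W(z_*)=\widehat W(z)\qquad(0\le s<s_*).
\end{equation}
It suffices to prove that $P_2\le0$ and $P_1\le0$.

1) The rest of an impulse is again an impulse. So for small $s$ we have $\varphi(z(s))\le\widehat W(z(s))\le W(z_*)=\varphi(z)$. On the other hand, $\varphi(z(s))-\varphi(z)\ge s(H_j(x,p)-q_j)+o(s)$. Hence $P_2\le0$. If the evader has no fuel, then $P_1\le P_2$ and we are done. Otherwise, let $i\in I_1$ with $a_i>0$. We must prove that $H_i(x,p)\le q_i$.

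2) Let us show that there is an extremal $(y(\cdot),p(\cdot))$ over our impulse such that
\begin{equation}
\label{ends}
p(0)=p,\qquad H_i\bigl(y(s_*),p(s_*)\bigr)\le q_i .
\end{equation}
Every impulse $\tilde z(\cdot)$ of the engine $j$, of length $s_*$, which starts near $z$ in the face of $z$ satisfies
\begin{equation}
\label{opt}
W(\tilde z(s_*))-\varphi(\tilde z(0))\ge\widehat W(\tilde z(0))-\varphi(\tilde z(0))\ge0 ,
\end{equation}
and for our impulse the left-hand side is $0$.

Suppose first that $W(z_*)<\rho(z_*)$. Take as parameters $c$ and those $a_l$ which are still positive at $z_*$. Apply Lemma \ref{mp} to (\ref{opt}), with $\Phi=W(c,y,a-s_*e_j)$. We obtain an extremal with $p(0)=p$, and an element of $\partial W(z_*)$ whose $x$-component is $p(s_*)$ and whose $a_i$-component is $q_i$. Now (\ref{ends}) follows from (\ref{exc}).

Suppose next that $W(z_*)=\rho(z_*)$. By (\ref{strict}), $\rho(z(s))>\rho(z_*)$ for $s<s_*$. So there are points $s_\nu\uparrow s_*$ at which the equation in (\ref{imp}) holds and $\rho(z(\cdot))$ has a negative derivative. Passing to a subsequence, we find one index $k$ with $\rho_k=\rho$ at all $z(s_\nu)$. The non-negative function $(\rho_k-\rho)(z(\cdot))$ vanishes at $s_\nu$, so $\rho_k(z(\cdot))$ has the same derivative there. Hence $H_j(y,D_x\rho_k)<0$ at $z(s_\nu)$. By (ii), $H_i(y,D_x\rho_k)=0$ at these points. By continuity,
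\begin{equation*}
\rho_k(z_*)=W(z_*),\qquad H_i\bigl(y(s_*),D_x\rho_k(z_*)\bigr)=0 .
\end{equation*}
Since $\rho_k\ge W$, we may replace $W$ by $\rho_k$ on the left of (\ref{opt}). Apply Lemma \ref{mp} with $\Phi=\rho_k(c,\cdot)$ and the single parameter $a_i$. It gives $p(0)=p$, $p(s_*)=D_x\rho_k(z_*)$ and $q_i=0$. So (\ref{ends}) holds in this case too.

3) We have $y(s)\in\Omega$ for $s<s_*$. Indeed, if $\Omega\ne\mathbb R^n$, then $0\le W\le\rho$, and (\ref{strict}) gives $\rho(z(s))>0$. By Lemma \ref{mono}, continuity at $s_*$, and (\ref{ends}),
\begin{equation*}
H_i(x,p)\le H_i\bigl(y(s_*),p(s_*)\bigr)\le q_i .
\end{equation*}
Thus $P_1\le0$, and $\widehat W$ is a supersolution for $G_1$.

4) By Lemma \ref{comp}, $W\le\widehat W$. Since $j$ was arbitrary, no impulse of the pursuer decreases $W$. Let $W-\varphi$ have a local maximum at $z$, and let $P=P(z,D\varphi(z))$. Then $G_1(P)\ge0$. If the pursuer has no fuel, then $P_1\le P_2$ and $G_0(P)=G_1(P)\ge0$. Otherwise, short impulses with constant controls show that $P_2\ge0$. Also $\max\{P_0,P_1\}\ge G_1(P)\ge0$, so again $G_0(P)\ge0$.

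Hence $W_1$ is a subsolution for $G_0$, and $W_1\le W_0$ by Lemma \ref{comp}. So all the functions $W_\theta$ coincide, and Theorem \ref{limit} completes the proof.
\end{proof}

\begin{theorem}
\label{integral}
Let the drift $f$ be fixed. The following statements are equivalent.

{\rm(a)} For every bounded Lipschitz $L$, the game with impulse constraints and the payoff $\int_0^cL(x(t))\,dt$ has a value at every position.

{\rm(b)} For all $i\in I_1$, $j\in I_2$, $x\in\mathbb R^n$, $s_1,s_2\ge0$, and all $y_1\in A_i(x,s_1)$, $y_2\in A_j(x,s_2)$,
\begin{equation*}
A_j(y_1,s_2)\cap A_i(y_2,s_1)\ne\varnothing .
\end{equation*}

{\rm(c)} The bracket condition holds on $\mathbb R^n$.

\noindent If they fail, there are a smooth $L$ with $0\le L\le1$ and a position with $c>0$ at which $\ov V=c$ and $\un V=0$.
\end{theorem}

\begin{proof}
We take $\rho=c\sup|L|$, so that $D_x\rho=0$. Then (c) implies (a) by Theorem \ref{value}, and (b) implies (c) by Lemma \ref{sep}.

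Suppose that the two compact sets in (b) are disjoint. Choose a smooth compactly supported $L$, $0\le L\le1$, equal to $1$ near the first set and to $0$ near the second. Let $z=(c,x,s_1e_i+s_2e_j)$. The positions $z_1=(c,y_1,s_2e_j)$ and $z_2=(c,y_2,s_1e_i)$ are reached from $z$ by an impulse of the evader and of the pursuer, respectively. By the Gronwall inequality, up to time $c$ every solution from $z_1$ stays within $Cc$ of $A_j(y_1,s_2)$, and every solution from $z_2$ stays within $Cc$ of $A_i(y_2,s_1)$. For small $c$, Lemma \ref{first} gives
\begin{equation*}
\ov V(z)\ge\ov V(z_1)=c,\qquad \un V(z)\le\un V(z_2)=0 .
\end{equation*}
This proves that (a) implies (b), and also the last statement.
\end{proof}

For scalar controls the bracket condition can be written in terms of the Lie brackets $B_{ij}=(Dg_i)g_j-(Dg_j)g_i$. The case $U_l=[0,1]$ gives the constraints on the controls used in \cite{Kin}.

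\begin{corollary}
\label{cor}
If all $U_l=[0,1]$, then the statements of Theorem {\rm\ref{integral}} hold if and only if, for all $i\in I_1$, $j\in I_2$ and all $x$, $p$,
\begin{equation}
\label{scalar}
p\cdot g_i(x)>0>p\cdot g_j(x)\quad\Longrightarrow\quad p\cdot B_{ij}(x)\ge0 .
\end{equation}
Where $g_i$ and $g_j$ are linearly independent, this means that $B_{ij}$ is a non-negative combination of $g_i$ and $-g_j$. If all $U_l=[-1,1]$, then the statements hold if and only if $B_{ij}\equiv0$ for all $i\in I_1$, $j\in I_2$.
\end{corollary}

\begin{proof}
Let $U_l=[0,1]$. On the open set defined by the premise of (\ref{scalar}), the bracket $\{H_i,H_j\}$ equals the continuous function $p\cdot B_{ij}$. Outside this set one of the Hamiltonians vanishes. The gradient of a locally Lipschitz function is zero almost everywhere on its zero set, so the bracket is zero almost everywhere there. This proves the first statement, and the second is the Farkas Lemma.

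Let $U_l=[-1,1]$. The Hamiltonians are even in $p$, so their bracket is odd, and (\ref{B}) means that it vanishes almost everywhere. It equals $\pm p\cdot B_{ij}$ where $H_iH_j\ne0$, and is zero almost everywhere on the remaining set. So (\ref{B}) holds if and only if $B_{ij}=0$ wherever both fields are non-zero. But $B_{ij}$ is continuous and vanishes almost everywhere on the zero sets of $g_i$ and $g_j$. Hence this is the same as $B_{ij}\equiv0$.
\end{proof}

\begin{example}
\label{ex2}
Let $n=2$, $I_1=\{1\}$, $I_2=\{2\}$, $U_1=U_2=[0,1]$, and
\begin{equation*}
g_1=(0,\phi(x_1))^\top,\qquad g_2=(\phi(x_2),0)^\top .
\end{equation*}
For a positive function $\phi$ we have
\begin{equation*}
B_{12}=\frac{\phi'(x_1)\phi(x_2)}{\phi(x_1)}\,g_1-\frac{\phi'(x_2)\phi(x_1)}{\phi(x_2)}\,g_2 .
\end{equation*}
For $\phi=2+\tanh$ every impulse strengthens the opponent. The fields commute nowhere, and yet the value exists for every $f$ and $L$. For $\phi=2-\tanh$ every impulse weakens the opponent, and for every $f$ there is an integral payoff without a value.

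The bracket condition also holds if each player has one engine, $g_1=g_2$ and $U_2=-U_1$, since then $H_2=-H_1$. The columns of $g_1$ may have arbitrary Lie brackets.
\end{example}

\section{The game of avoidance of encounters}

Let $\eta_1,\dots,\eta_m$ be $C^1$ functions on $\mathbb R^n$ with bounded gradients. Put $\eta=\max_k\eta_k$, so that $M_r=\{\eta\le r\}$. The index $k$ is \textit{active} at $x$ if $\eta_k(x)=\eta(x)$. The payoff is now the \textit{viability time}
\begin{equation*}
\tau_r=\min\bigl\{c,\ \inf\{t\ge0:x(t)\notin M_r\}\bigr\}.
\end{equation*}
We denote its upper and lower values by $\ov T_{r,K}$ and $\un T_{r,K}$, and again omit $K=(\infty,\infty)$.

For $r<r'$ choose a non-increasing $C^1$ function $\chi$ which equals $1$ on $(-\infty,r]$ and $0$ on $[r',\infty)$. Let $J^{r,r'}$ be the payoff (\ref{J}) with $L=1$ and $\rho=c\chi(\eta(x))$. Then
\begin{equation}
\label{sand}
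\tau_r\le J^{r,r'}=\min_{0\le t\le c}\bigl\{t+(c-t)\chi(\eta(x(t)))\bigr\}\le\tau_{r'} .
\end{equation}
Indeed, the expression in braces equals $c$ for $t<\tau_r$, is always at least $t$, and equals $t$ for $t=\tau_{r'}$.

Let $z_1$ be the end of an impulse of the evader from $z$ along which $y(s)\in M_r$; on this impulse $\rho=c$. Let $z_2$ be the end of any impulse of the pursuer from $z$. By (\ref{sand}) and Lemma \ref{first},
\begin{equation}
\label{strike}
\ov T_{r'}(z)\ge\ov T_r(z_1),\qquad \un T_r(z)\le\un T_{r'}(z_2)\qquad(r<r').
\end{equation}

\begin{theorem}
\label{limitT}
Fix $z\in Q$ and $\theta\in[0,1]$. For all but countably many $r$, the numbers $\ov T_{r,K}(z)$ and $\un T_{r,K}(z)$ have a common limit as finite bounds $K_1,K_2$ tend to infinity with $\theta(K)\to\theta$. For all but countably many $r$, this limit is $\ov T_r(z)$ if $\theta=1$, and $\un T_r(z)$ if $\theta=0$.
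\end{theorem}

\begin{proof}
Let $\Lambda_r\subset[0,c]$ be the set of all limit points of the two families. Add to it $\ov T_r(z)$ if $\theta=1$, and $\un T_r(z)$ if $\theta=0$. For $r<r'$ let $W_\theta$ correspond to the payoff $J^{r,r'}$. By (\ref{sand}) and Theorem \ref{limit},
\begin{equation*}
\sup\Lambda_r\le W_\theta(z)\le\inf\Lambda_{r'} .
\end{equation*}
So the open intervals $(\inf\Lambda_r,\sup\Lambda_r)$ are pairwise disjoint, and only countably many of them are non-empty.
\end{proof}

We come to the main result. Let $\Delta=(r_0,r_1)$ be an interval of levels.

\begin{theorem}
\label{main}
Consider the following statements, in which $f$ ranges over all bounded Lipschitz drifts and the exceptional levels may depend on $f$ and $z$.

{\rm(a)} For every $f$ and every $z\in Q$, we have $\ov T_r(z)=\un T_r(z)$ for all but countably many $r\in\Delta$.

{\rm(b)} For every $f$, every $z\in Q$ and all but countably many $r\in\Delta$, the numbers $\ov T_{r,K}(z)$ and $\un T_{r,K}(z)$ have a common limit as finite bounds $K_1$, $K_2$ tend to infinity independently.

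{\rm(c)} The bracket condition {\rm(\ref{B})} holds on $\Omega=\{\eta<r_1\}$, and {\rm(\ref{N})} holds whenever $\eta(x)\in\Delta$ and $k$ is active at $x$.

\noindent Then {\rm(c)} implies {\rm(b)}, and {\rm(b)} implies {\rm(a)}. Suppose, in addition, that the sets $M_r$, $r\in\Delta$, are bounded, and that the active gradients $D\eta_k(x)$ are linearly independent whenever $\eta(x)\in\Delta$. Then the three statements are equivalent.
\end{theorem}

\begin{proof}
1) Assume (c), and let $r<r'$ belong to $\Delta$. We check that Theorem \ref{value} applies to $J^{r,r'}$, with $\rho_k=c\chi(\eta_k)$. Condition (i) holds because $r'<r_1$. Suppose that $\rho_k=\rho$ and $D_x\rho_k\ne0$ at $(c,x)$. Then $c>0$ and $\chi'(\eta_k(x))<0$, so $\eta_k(x)\in(r,r')$. The equality $\chi(\eta_k(x))=\chi(\eta(x))$ then forces $\eta_k(x)=\eta(x)$. Since $D_x\rho_k$ is a positive multiple of $-D\eta_k(x)$, condition (ii) follows from (\ref{N}).

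Let $V$ be the value for $J^{r,r'}$, and let $\Lambda_r$ be the set of all limit points of the two families in (b). By Theorem \ref{value} and (\ref{sand}), $\sup\Lambda_r\le V(z)\le\inf\Lambda_{r'}$. As in the proof of Theorem \ref{limitT}, this gives (b). That theorem, with $\theta=0$ and $\theta=1$, shows that (b) implies (a).

It remains to prove, under the additional assumptions, that (a) fails if (c) does.

2) Suppose that (\ref{N}) fails at $x_0$ for some $i$, $j$ and an active $k$. Then there are $u\in U_i$ and $u'\in U_j$ such that
\begin{equation*}
D\eta_k(x_0)\cdot g_i(x_0)u<0<D\eta_k(x_0)\cdot g_j(x_0)u' .
\end{equation*}
By linear independence, there is a direction in which $\eta_k$ increases and the other active constraints decrease. After a small displacement of $x_0$ in this direction, $k$ is the only active index, the inequalities persist, and $\bar r=\eta(x_0)$ is still in $\Delta$.

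For a small $a_i>0$, the impulse of length $a_i$ with the constant control $u$ stays in $M_{\bar r}$ and ends at a point $y_1$ with $\eta(y_1)<\bar r$. Choose $a_j>0$ so small that $A_j(y_1,a_j)\subset M_{\bar r}$, and that the impulse from $x_0$ of length $a_j$ with the control $u'$ ends at a point $y_2$ with $\eta(y_2)>\bar r$. Let $f=0$, $c>0$, $z=(c,x_0,a_ie_i+a_je_j)$, and let $z_1$, $z_2$ be the ends of the two impulses. For $\bar r<r<r'<\eta(y_2)$, the inequalities (\ref{strike}) give
\begin{equation*}
\ov T_r(z)\ge\ov T_{\bar r}(z_1)=c,\qquad \un T_r(z)\le\un T_{r'}(z_2)=0 .
\end{equation*}
So there is no value for a whole interval of levels.

3) Suppose that (\ref{B}) fails on $\Omega$. Then Lemma \ref{sep} applies at some $(x_0,p_0)$ with $x_0\in\Omega$. Choose $\bar r<r'$ in $\Delta$ with $\eta(x_0)<\bar r$. Take $\eps$ so small that all the attainable sets in that lemma lie in $M_{\bar r}$, and that $\ell\eps e^{\ell\eps}\le1/2$, where $\ell$ is a Lipschitz constant of the fields $g_i(\cdot)u$, $u\in U_i$. By (\ref{sepineq}), $p_0\ne0$, and we normalize it so that $|p_0|=1$. Let $m_-<m_+$ be the two sides of (\ref{sepineq}). Define
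\begin{equation*}
f(x)=-\phi(p_0\cdot x)\,p_0,
\end{equation*}
where $\phi$ is smooth, $0\le\phi\le1$, $\phi=1$ on $(-\infty,m_-]$ and $\phi=0$ on $[m_+,\infty)$. Put
\begin{equation*}
z=(c,x_0,\eps e_i+\eps e_j),\qquad z_1=(c,y_1,\eps e_j),\qquad z_2=(c,y_2,\eps e_i).
\end{equation*}

The drift vanishes on $A_j(y_1,\eps)$. By uniqueness, the solutions from $z_1$ coincide with the solutions without drift and stay in this set. Hence $\ov T_{\bar r}(z_1)=c$.

Let $x(\cdot)$ be any solution from $z_2$. Let $y(\cdot)$ be the solution with the same control and no drift, so that $p_0\cdot y(t)\le m_-$. Put $d(t)=\int_0^t\phi(p_0\cdot x)\,dt'$. Then
\begin{equation*}
x(t)-y(t)+d(t)p_0=\int_0^t\lambda_i\bigl(g_i(x)-g_i(y)\bigr)u_i\,dt' .
\end{equation*}
Since $d$ is non-decreasing, the Gronwall inequality gives $|x(t)-y(t)|\le e^{\ell\eps}d(t)$. So the norm of the right-hand side is at most $\ell\eps e^{\ell\eps}d(t)\le d(t)/2$, and
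\begin{equation*}
p_0\cdot x(t)\le m_--d(t)/2 .
\end{equation*}
It follows that $\phi=1$ along the solution, that is, $d(t)=t$. The set $M_{r'}$ is bounded, so the viability time $\tau_{r'}$ is at most $t_*=2\bigl(m_--\min_{x\in M_{r'}}p_0\cdot x\bigr)$. Take $c>t_*$. By (\ref{strike}), for all $r\in(\bar r,r')$,
\begin{equation*}
\un T_r(z)\le\un T_{r'}(z_2)\le t_*<c=\ov T_{\bar r}(z_1)\le\ov T_r(z).
\end{equation*}
So (a) fails in this case too.
\end{proof}

In both constructions the upper value equals $c$ for every $c$, while the lower value stays bounded as $c\to\infty$. Thus the relative speed of two impulses decides between evasion for an arbitrarily long time and an encounter within a fixed time.

\begin{example}
\label{ex3}
Let us return to Example \ref{ex1}, with $\eta=x_3$. The point $(x_1,x_2)$ stays in $[0,1]^2$, so we may cut the fields off outside a neighbourhood of this square. Condition (\ref{N}) holds, since the impulses do not act on $x_3$. However, for $0<x_1,x_2<1$ and $p_2<0<p_1$,
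\begin{equation*}
\{H_1,H_2\}=p_2x_2-p_1x_1<0 .
\end{equation*}
Apply (\ref{strike}) to the two impulses described in Example \ref{ex1}, and use $\dot x_3\le1$. We obtain $\ov T_r=c$ and $\un T_r=r$ for all $0<r<c$.
\end{example}

\begin{example}
Exceptional levels can occur even if (c) holds. Let $\eta=x_2$ and
\begin{equation*}
\dot x_1=v_2-v_1,\quad \dot x_2=\min\{|x_1|,1\},\quad x(0)=0,\quad v_i\ge0,\quad \int_0^\infty v_i\,dt\le1 ,
\end{equation*}
where the evader chooses $v_1$. The controlled fields are constant and do not act on $\eta$, so (\ref{B}) and (\ref{N}) hold. The strategy $v_1=v_2$ keeps $x=0$, so $\ov T_0=c$. The strategy $v_2=v_1+1$, used until the fuel is spent, makes $x_2(t)>0$ for all $t>0$, so $\un T_0=0$. Thus for $c>0$ there is no value at the level $r=0$, while by Theorem \ref{main} there is one at all but countably many levels.
\end{example}

\end{document}
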